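# Trading Eigenvectors for Scales: A Sharp Threshold for Lossless Multi-Scale Spectral Features

Claude

*Autonomous unpublished manuscript*

## Abstract

GraphVec (Feng and Fan, 2026) replaces the node attributes of a dataset by a few leading eigenpairs of Gaussian kernel matrices at several bandwidths. We ask when this replacement loses nothing, and whether more bandwidths can make up for fewer eigenvectors. We prove that, for any prescribed distinct bandwidths, almost every cloud of $N\ge D+2$ points in $\mathbb R^D$, $D\ge2$, is determined up to similarity once the **total** number of retained eigenpairs reaches $D$. The division among the bandwidths is irrelevant. With fewer than $D$ eigenpairs and $N>\binom{D+1}{2}+1$, almost no cloud is determined. The proof combines Ax's transcendence theorem with a monodromy computation and an edge count. We also show that, with one eigenpair per bandwidth and bandwidths in a fixed range, recovering clouds of bounded relative diameter is exponentially ill-conditioned in $D$.

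## 1 Introduction

A model trained on graphs from several domains needs node features of a common format. GraphVec [1] obtains them from pairwise relations. It pools the nodes of a dataset, forms Gaussian kernel matrices at $Q$ bandwidths, and keeps $d$ eigenpairs of each. Its experiments suggest that these features retain much of the attribute information and improve as $Q$ grows.

Existing theory leaves three points unexplained. First, the kernel matrix of $N$ distinct points has rank $N$, so truncation discards nearly all of its eigenpairs. Second, kernel eigenvectors are known to reveal the coordinates in the limit of infinite bandwidth, whereas the bandwidths in use are fixed. Third, the $Q$ matrices are entrywise powers of one another, so their eigenvectors might carry the same information.

This paper determines exactly when the features identify generic attributes.

- **Sharp threshold.** For large $N$, the features determine almost every $D$-dimensional cloud if and only if $Qd\ge D$. Uniqueness is global and holds for all distinct bandwidths.
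- **Fixed bandwidths.** The threshold is unchanged without the mean-distance normalization of [1]. In particular, $D$ eigenpairs of one Gaussian kernel matrix suffice.
- **Cost in precision.** Under a spectral gap condition, recovery amplifies errors exponentially in $D/d$, however many scales are taken from a fixed range.

## 2 Related Work

**Geometry from eigenpairs.** Classical scaling [2] recovers a cloud from $D$ eigenpairs because its Gram matrix has rank $D$. The closest results for Gaussian kernels are asymptotic. As the bandwidth tends to infinity, the first $D+1$ eigenvectors span the affine functions of the data [3], and kernel PCA approaches linear PCA [4]. Maria, Oudot and Solomon [5] study the inverse problem for the distance kernel. They obtain exact recovery from the full eigendecomposition and recovery with an additive error from a truncation. Eigenfunction embedding theorems [6] separate the points of one space, whereas we separate different datasets. We know of no earlier exact threshold at finite bandwidth, even for $Q=1$.

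**Generic reconstruction.** Generic configurations are determined by suitable labeled or unlabeled distances [7, 8], and by the entire magnitude function [9]. From rigidity theory we borrow the strategy of differentiating a hypothetical second realization. Our measurements are transcendental, so we use Ax's theorem [10], which was recently applied to the critical points of Gaussian mixtures [11, 12]. Testing a dimension inequality on every subspace follows Zilber [13]. We also use the secular equation [14] and the standard way of identifying monodromy groups through transitivity and transpositions [15].

## 3 Methodology

### 3.1 Lossless Relational Features: Problem Setup

Let $X\in\mathbb R^{N\times D}$ have rows $x_1,\dots,x_N$ with mean pairwise distance $\mu(X)>0$. Fix distinct $t_1,\dots,t_Q>0$, where $t_q=1/(2\lambda_q)$ in the notation of [1], and set

$$\Delta_{uv}(X)=\frac{\|x_u-x_v\|^2}{\mu(X)^2},\qquad K_q=\big[e^{-t_q\Delta_{uv}}\big]_{u,v=1}^N .$$

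Fix integers $1\le d_q<N$ and let $m=\sum_qd_q$. The diagonal matrix $\Sigma_q$ holds the $d_q$ largest eigenvalues of $K_q$, and $U_q$ holds corresponding orthonormal eigenvectors. The features are $Z_q=U_q\Sigma_q^{1/2}$. Sign choices and the alignment step of [1] multiply $Z_q$ on the right by an orthogonal matrix, so we regard

$$G_q(X)=Z_qZ_q^\top$$

as the observation. Writing $\sigma_1\ge\sigma_2\ge\cdots$ for eigenvalues, it is well defined on the set $\Omega$ where $\sigma_{d_q}(K_q)>\sigma_{d_q+1}(K_q)$ for all $q$.

Two labeled clouds are *similar* if they differ by a translation, an orthogonal map and a scaling, or equivalently if they have the same $\Delta$. We call $X\in\Omega$ **identifiable** if every $X'\in\Omega$ with $G_q(X')=G_q(X)$ for all $q$ is similar to $X$. The competitor $X'$ need not be generic or close to $X$.

### 3.2 A Sharp Threshold for Multi-Scale Spectral Embeddings

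**Theorem 3.1.** *Let $D\ge2$ and $N\ge D+2$. For any distinct $t_1,\dots,t_Q>0$, almost every $X\in\mathbb R^{N\times D}$ lies in $\Omega$, and the following hold.*

*(a) If $m\ge D$, almost every $X$ is identifiable.*

*(b) If $m<D$ and $N>\binom{D+1}2+1$, almost every $X$ lies in a positive-dimensional family of pairwise non-similar clouds with identical features.*

Two consequences deserve mention.

- Scales and eigenvectors are exchangeable one for one. The top eigenpair at $D$ bandwidths suffices, and so do the top $D$ eigenpairs at one bandwidth.
- The bandwidths need not be generic. This matters because those of [1] are rational multiples of one another.

The proof is in Appendix B. A family of competitors gives a subspace of distance variations, to which we attach a graph on the $N$ nodes. Ax's theorem forces all sets of $D$ nodes to meet equally many edges of this graph. The graph is then empty or complete, and both cases are impossible.

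### 3.3 Extension to Fixed Bandwidths

**Theorem 3.2.** *Replace $\mu(X)$ by $1$ and similarity by congruence. Then Theorem 3.1 remains true for $D\ge2$ and $N\ge2D+1$.*

### 3.4 Conditioning Analysis

Write $K_t=[e^{-t\Delta_{uv}}]$, and let $G_t$ be its truncation to rank $d$.

**Theorem 3.3.** *Let $D>d$, $N>\binom{D+1}2+1$ and $0<t_-<t_+$. Let $X$ have distinct rows that affinely span $\mathbb R^D$. Suppose that $\sigma_d(K_t)-\sigma_{d+1}(K_t)\ge gN>0$ for all $t\in[t_-,t_+]$. Put*

$$k=\Big\lfloor\frac{D-1}{d}\Big\rfloor,\qquad \eta=\operatorname{arsinh}\frac{g\,t_-}{2(t_+-t_-)} .$$

*Then some first-order variation of $X$ satisfies*

$$\|\dot\Delta\|_F=1,\qquad \max_{t\in[t_-,t_+]}\|\dot G_t\|_F\le\frac{3t_+}{g\sinh(k\eta)} .$$

- The bound covers the whole interval, so adding scales inside it does not help.
- For $d=1$ the gap follows from a diameter bound. If $\operatorname{diam}X\le L\mu(X)$, the entries of $K_t$ lie in $[\kappa,1]$ with $\kappa=e^{-t_+L^2}$. Then $\sigma_1\ge\kappa N$, and Hopf's inequality $\sigma_2\le\frac{1-\kappa}{1+\kappa}\sigma_1$ [16] allows $g=\kappa^2$. Exact recovery therefore amplifies errors exponentially in $D$, at a rate depending only on $t_\pm$ and $L$.

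## 4 Examples

**The setting of GraphVec.** The choice $Q=6$, $d=32$ in [1] gives $m=192$. For large $N$ and exact eigendecompositions, it is generically lossless precisely up to $D=192$. For generic attributes of the sizes reported in [1], the minimal numbers of scales are as follows.

| Size taken from | ENZYMES | NCI1 | COIL-RAG | DD |
|---|---|---|---|---|
| $D$ | 21 | 37 | 64 | 89 |
| Minimal $Q$ at $d=32$ | 1 | 2 | 2 | 3 |

The actual datasets include one-hot attributes, which are not generic.

**Exceptional clouds exist for every budget.** Take $k\ge\max(2,d_1,\dots,d_Q)$ and the $2k$ planar points $(i,\pm\varepsilon)$, $i\in[k]$. Then $K_q=B_q\otimes\left(\begin{smallmatrix}1&b_q\\b_q&1\end{smallmatrix}\right)$. As $\varepsilon\to0$, we have $b_q\to1$, and $B_q$ tends to a strictly totally positive matrix, whose eigenvalues are simple and positive [17]. For small $\varepsilon$, the top $k$ eigenvalues of $K_q$ are thus simple, with eigenvectors constant on each pair. Swapping the labels within one pair preserves every $G_q$ but changes $\Delta$. So "almost every" cannot be removed from Theorem 3.1(a).

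## 5 Conclusions

For large $N$, multi-scale Gaussian spectral features determine generic attributes exactly when there are at least as many features as attributes. Scales can replace eigenvectors in this count, at a possibly exponential cost in precision. The results give no efficient decoder, and they do not cover discrete attributes or Nyström approximations.

## A Notations

**Normal form.** Put $n=ND-\binom{D+1}2-1$. Let $\mathcal M_0$ consist of the clouds with $\mu=1$, $x_1=0$ and $x_{j+1}\in\operatorname{span}(e_1,\dots,e_j)$ for $j\in[D]$. It is semialgebraic of dimension $n$ and meets every similarity class.

Let $\mathcal M\subset\mathcal M_0$ be the analytic $n$-manifold on which the rows are distinct and $(x_{j+1})_j>0$ for all $j\in[D]$. An open set of full measure in $\mathbb R^{N\times D}$ is diffeomorphic to $\mathcal M$ times the similarity group, so "almost every" can be checked on $\mathcal M$. On $\mathcal M$, Cholesky factorization expresses $X$ as a smooth algebraic function of $\Delta$. In particular, $X\mapsto\Delta$ is an injective immersion there.

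For a coordinate ball $\mathcal O\subset\mathcal M$, let $\mathcal F(\mathcal O)$ be the fraction field of the complex-valued real-analytic functions on $\mathcal O$.

**Selections.** Let $\mathcal S$ be the space of complex symmetric $N\times N$ matrices with zero diagonal, with coordinate forms $\epsilon_{uv}$. The formula for $K_q$ makes sense for all $\Delta\in\mathcal S$. An *exponential sum* is a finite $\mathbb C$-linear combination of functions $e^{\ell(\Delta)}$, where each $\ell$ is a complex linear form.

Let $\mathcal S^\circ\subset\mathcal S$ be the set where every $K_q$ has simple spectrum. A *selection* at $\Delta\in\mathcal S^\circ$ is an ordered list of $d_q$ distinct eigenvalues of $K_q$ for each $q$. The pairs ($\Delta$, selection) form a finite covering $\mathcal Y\to\mathcal S^\circ$. With $U_q$ holding eigenvectors of the selected eigenvalues, and $\circ$ denoting the entrywise product, put

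$$J(S)=\big((K_q\circ S)U_q\big)_{q\in[Q]},\qquad S\in\mathcal S .$$

At a real cloud we use the selection of the largest eigenvalues.

**Pivot graphs.** For a subspace $A\subset\mathcal S$ and a field $F\supset\mathbb C$, write $A_F=A\otimes F$. A *pivot graph* of $A$ is an edge set $H$ on $[N]$ such that $S\mapsto(S_{uv})_{uv\in H}$ is an isomorphism $A\to\mathbb C^H$. One always exists. For $C\subset[N]$, let $c_H(C)$ count the edges of $H$ that meet $C$.

## B Proof for Theorem 3.1

### B.1 Main Proof

The product of the discriminants of the $K_q$ is an exponential sum, and it is nonzero by Lemma B.4. By Lemma B.5(i) and analyticity, it vanishes only on a closed null subset of $\mathcal M$. Hence almost every cloud has simple spectra and lies in $\Omega$.

**Part (b).** Near almost every point of $\mathcal M$, the features can be chosen as an analytic map of constant rank into $\mathbb R^{Nm}$. Its fibers have dimension at least $n-Nm\ge N-\binom{D+1}2-1>0$. Distinct points of $\mathcal M$ are not similar.

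**Part (a).** Suppose that the non-identifiable clouds have positive measure. The conditions on a competitor are definable in the real exponential field. By Lemma B.2, there are a ball $\mathcal O\subset\mathcal M$ and an analytic map $X\mapsto X'\in\mathcal M_0\cap\Omega$ on it with

$$G_q(X')=G_q(X)\ \text{ for all } q,\qquad \Delta':=\Delta(X')\ne\Delta(X).$$

Shrink $\mathcal O$ so that all $K_q$ have simple spectrum and $U_q,\Sigma_q$ are analytic. Write $K_q'=K_q(X')$. Equality of the truncations gives

$$K_qU_q=U_q\Sigma_q=K_q'U_q.\tag{1}$$

Since $X'\in\Omega$, the diagonal entries of $\Sigma_q$ are also simple eigenvalues of $K'_q$.

*Step 1: A transcendence bound.* Let $\mathcal W$ be the $\mathbb Q$-span of the forms $t_q\epsilon_{uv}$. Let $\mathcal W_0$ consist of those $\ell\in\mathcal W$ for which $\ell(\Delta)-\ell'(\Delta')$ is constant on $\mathcal O$ for some $\ell'\in\mathcal W$. Put

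$$r=\dim_{\mathbb Q}\mathcal W/\mathcal W_0,\qquad A=\{S\in\mathcal S:\ell(S)=0\text{ for all }\ell\in\mathcal W_0\}.$$

Modulo constants, the functions $\ell(\Delta')$, $\ell\in\mathcal W$, span a $\mathbb Q$-space of some dimension $s$. Adding the functions $\ell(\Delta)$ raises this dimension to $r+s$. Inside $\mathcal F(\mathcal O)$, define

$$F'=\mathbb C\big(X',\,U_q,\,\Sigma_q,\,e^{\ell(\Delta')}:q\in[Q],\ \ell\in\mathcal W\big),\qquad F=F'\big(X,\,e^{\ell(\Delta)}:\ell\in\mathcal W\big).$$

The entries of $X'$ have transcendence degree at most $n$, because $X'\in\mathcal M_0$. The exponentials $e^{\ell(\Delta')}$ add at most $s$. Simple eigenvalues of $K_q'$ and their unit eigenvectors are algebraic over its entries. Hence $\operatorname{trdeg}_{\mathbb C}F'\le n+s$.

The matrices $\Delta,\Delta'$ are polynomial in $X,X'$, and $X\mapsto\Delta$ has rank $n$. So Lemma B.1 gives $\operatorname{trdeg}_{\mathbb C}F\ge r+s+n$. The $F$-space $\mathcal D$ of derivations of $F$ that vanish on $F'$ therefore satisfies

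$$\dim_F\mathcal D=\operatorname{trdeg}(F/F')\ge r.\tag2$$

*Step 2: Linearization.* For $\partial\in\mathcal D$ put $\alpha_\partial(\ell)=e^{-\ell(\Delta)}\,\partial e^{\ell(\Delta)}$. If $\ell\in\mathcal W_0$, both $\ell(\Delta)$ and its exponential lie in $F'$. Hence

$$\partial\Delta\in A_F,\qquad \alpha_\partial\in V:=\operatorname{Hom}_{\mathbb Q}(\mathcal W/\mathcal W_0,F),\qquad\dim_FV=r.$$

The $F$-linear map $\partial\mapsto(\partial\Delta,\alpha_\partial)$ is injective, since $X$ is algebraic over $\mathbb C(\Delta)$. Define on $V$ the map

$$\tilde J(\alpha)=\Big(\big(K_q\circ[\alpha(t_q\epsilon_{uv})]_{u,v}\big)U_q\Big)_{q\in[Q]},$$

where $\epsilon_{uu}=0$. Applying $\partial$ to the first equation of (1) gives $(\partial K_q)U_q=0$, which says $\tilde J(\alpha_\partial)=0$.

Each $S\in A_F$ defines an element $\ell\mapsto\ell(S)$ of $V$. Its image under $\tilde J$ is $J(S)$ with block $q$ multiplied by $t_q$. Thus $\operatorname{rank}\tilde J\ge\operatorname{rank}J|_{A_F}$. With $T=\{\partial\Delta:\partial\in\mathcal D\}$, inequality (2) gives $r\le\dim T+r-\operatorname{rank}\tilde J$. Therefore

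$$\operatorname{rank}J|_{A_F}\le\dim_F T.\tag3$$

*Step 3: The subspace $A$ is zero.* We have $(\partial\Delta)_{uv}=2\langle x_u-x_v,\partial x_u-\partial x_v\rangle$. Expanding shows that $y^\top(\partial\Delta)y=0$ whenever $y^\top[\mathbf 1,X]=0$. Let $H$ be a pivot graph of $A$. For any two $D$-element sets $C,C'\subset[N]$, Lemma B.6, inequality (3) and Lemma B.7 give

$$c_H(C)\le\operatorname{rank}J|_{A_F}\le\dim_FT\le c_H(C').\tag4$$

So $c_H$ is constant on such sets, and $H$ is empty or complete by Lemma B.8. If $H$ is complete, then $c_H(C)=\binom N2-\binom{N-D}2=n+1$. This contradicts (4), because $\dim T\le\operatorname{trdeg}_{\mathbb C}\mathbb C(X)=n$. Hence $A=0$.

*Step 4: The contradiction.* Now $\mathcal W_0$ spans all linear forms on $\mathcal S$ over $\mathbb C$. Consequently

$$\operatorname{span}_{\mathbb C}\{1,\Delta_{uv}\}\subset\operatorname{span}_{\mathbb C}\{1,\Delta'_{uv}\}.$$

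The left side has dimension $\binom N2+1$ by Lemma B.3, so the spaces coincide. Thus $\Delta'=\Phi(\Delta)$ on $\mathcal O$ for an affine map $\Phi:\mathcal S\to\mathcal S$.

Let $\sigma$ be the first selected eigenvalue of $K_1$. The adjugate of $\sigma I-K_1$ has rank one, and its columns span the eigenspace. By (1), the matrix

$$\big(K_1(\Delta)-K_1(\Phi(\Delta))\big)\operatorname{adj}\big(\sigma I-K_1(\Delta)\big)$$

vanishes on $\mathcal O$. By Lemma B.5(ii), it vanishes for every selection. Hence $K_1-K_1'$ annihilates every eigenvector of $K_1$. This gives $K_1=K_1'$ and so $\Delta=\Delta'$, a contradiction. ∎

### B.2 Supporting Lemmas and Their Proofs

**Lemma B.1** (Ax [10, Theorem 3]). *Let $y_1,\dots,y_k$ be complex-valued real-analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has generic rank $\rho$, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+\rho.$$

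**Lemma B.2** ([18]). *The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition. In particular, a definable subset of $\mathcal M$ of positive measure contains a ball. A definable family of nonempty sets indexed by that ball has a choice function that is analytic on a smaller ball.*

**Lemma B.3.** *If $\ell$ is a linear form and $\ell(\Delta(X))$ is constant on a ball of $\mathcal M$, then $\ell=0$.*

*Proof.* Call the constant $c$. By similarity invariance, $\ell\big([\|x_u-x_v\|^2]\big)=c\,\mu(X)^2$ on an open subset of $\mathbb R^{N\times D}$. Both sides are analytic on the set of clouds with distinct rows, which is dense and, as $D\ge2$, connected. So the identity holds everywhere.

The function $\mu^2$ is not differentiable where exactly two points coincide, so $c=0$. The coefficients of the terms $\langle x_u,x_v\rangle$ then give $\ell=0$. ∎

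**Lemma B.4.** *For $N\ge3$, the space $\mathcal Y$ is nonempty and connected.*

*Proof.* For $\beta\in\mathbb C^N$, take $\Delta_{uv}=-(\beta_u+\beta_v)/2$ when $u\neq v$. At scale $t$, put $b_v=e^{t\beta_v/2}$ and $a_v=b_v^2$. Then $K=I+bb^\top-\operatorname{diag}(a)$. Its eigenvalues are the numbers $1+z$, where $z$ is a root of

$$p_N(z)=P_N(z)\Big(1-\sum_{v\le N}\frac{a_v}{z+a_v}\Big),\qquad P_N(z)=\prod_{v\le N}(z+a_v).$$

Direct calculation gives

$$p_N(0)=(1-N)\prod_va_v,\qquad p_N=z\,p_{N-1}-a_N(P_{N-1}-p_{N-1}).\tag5$$

For distinct real $\beta_v$, there is one root between each two consecutive points $-a_v$ and one to the right of them all. So the roots are simple and $\mathcal S^\circ\neq\emptyset$. As the complement of a proper analytic subset, $\mathcal S^\circ$ is connected. The same holds for the set of $\beta$ that give points of $\mathcal S^\circ$.

Loops in this set of $\beta$ permute the roots at each scale, giving a group $\Gamma_N\subset(\mathfrak S_N)^Q$. It suffices to prove $\Gamma_N=(\mathfrak S_N)^Q$.

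*Each projection of $\Gamma_N$ is transitive.* Fix distinct real $\beta_1,\dots,\beta_{N-1}$ and vary $\beta_N=\zeta$. The polynomials $zp_{N-1}$ and $P_{N-1}-p_{N-1}$ are coprime. Indeed, $p_{N-1}(-a_v)\ne0$ for $v<N$, and the second polynomial is nonzero at $0$. By (5), the equation $p_N=0$ becomes

$$e^{t\zeta}=R(z):=\frac{z\,p_{N-1}(z)}{P_{N-1}(z)-p_{N-1}(z)} .$$

Its solutions $(\zeta,z)$ form a covering of the $z$-plane minus the zeros and poles of $R$. Since $N\ge3$, the zero of $R$ at $0$ is simple. Circling it shifts $\zeta$ by $2\pi i/t$, so this covering is connected. It stays connected after we remove the points over the discrete set of $\zeta$ at which some scale has a multiple root. Transitivity follows.

*The group $\Gamma_3$ contains a transposition in each single factor.* For $\beta=(0,\zeta,-\zeta)$ we have $p_3=z^3-(1+2\cosh t\zeta)z-2$. Its discriminant is $4h(t\zeta)$, where

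$$h(y)=(1+2\cosh y)^3-27 .$$

The zeros of $h$ satisfy $\cosh y\in\{1,\xi,\bar\xi\}$, with $\xi=(3e^{2\pi i/3}-1)/2\notin\mathbb R$. Choose $y_0$ with $\cosh y_0=\xi$. This is a simple zero with $\operatorname{Re}y_0\ne0$, and every zero has $|\operatorname{Re}y|\in\{0,|\operatorname{Re}y_0|\}$.

At $\zeta=y_0/t_q$, the discriminant of scale $q$ thus has a simple zero. No other discriminant vanishes there, because the scales are distinct. A small loop around this point is odd in factor $q$, hence a transposition, and is trivial in the other factors. With transitivity, this gives $\Gamma_3=(\mathfrak S_3)^Q$.

*Induction.* Let $N>3$. Append a large negative constant $\beta_N$ to finitely many loops that generate $\Gamma_{N-1}$. By (5), $p_N$ is uniformly close along them to $zp_{N-1}$, whose roots are simple. So $\Gamma_N$ contains $(\mathfrak S_{N-1})^Q$, fixing one root at each scale. Each projection is transitive and contains $\mathfrak S_{N-1}$, so it equals $\mathfrak S_N$. Conjugating a transposition supported in one factor now yields every transposition supported in that factor. ∎

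**Lemma B.5.** *Let $\mathcal O\subset\mathcal M$ be a ball.*

*(i) An exponential sum that vanishes on $\Delta(\mathcal O)$ vanishes on $\mathcal S$.*

*(ii) Suppose $\Delta(\mathcal O)\subset\mathcal S^\circ$. Let $f$ be a polynomial in the selected eigenvalues whose coefficients are exponential sums. If $f$ vanishes at the largest eigenvalues for all $X\in\mathcal O$, then $f$ vanishes on $\mathcal Y$.*

*Proof.* (i) Take a $\mathbb Z$-basis $\ell_1,\dots,\ell_k$ of the group generated by the exponents and the $\epsilon_{uv}$. By Lemma B.3, the functions $y_j=\ell_j(\Delta(X))$ are $\mathbb Q$-independent modulo constants. Their Jacobian has rank $n$, and their transcendence degree is at most $n$. By Lemma B.1, the $e^{y_j}$ are algebraically independent. The sum is a Laurent polynomial in the $e^{\ell_j}$, so it is zero.

(ii) The product of $f$ over all selections is symmetric in the eigenvalues of each $K_q$, so it is an exponential sum. It vanishes identically by (i). Over a small ball of $\mathcal S^\circ$, one of its holomorphic factors must vanish identically. Lemma B.4 and the identity theorem give $f=0$ on $\mathcal Y$. ∎

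In the next two lemmas, $A\subset\mathcal S$ is any subspace, $H$ is a pivot graph of $A$, and $C\subset[N]$ has $D$ elements. The ball $\mathcal O$ satisfies $\Delta(\mathcal O)\subset\mathcal S^\circ$. The field $F\subset\mathcal F(\mathcal O)$ contains $\mathbb C$ and the entries of $X$, $K_q$ and $U_q$.

**Lemma B.6.** *If $m\ge D$, then $\operatorname{rank}J|_{A_F}\ge c_H(C)$.*

*Proof.* Replace each selected eigenvector in $J$ by the matrix $\operatorname{adj}(\sigma I-K_q)$, where $\sigma$ is its eigenvalue. This preserves the kernel, and the minors become polynomials as in Lemma B.5(ii). It therefore suffices to find one point of $\mathcal Y$ at which $\operatorname{rank}J|_A\ge c_H(C)$.

Use the family of Lemma B.4 with distinct real $\beta_v$. A root $z$ has the eigenvector $\phi_v=b_v/(z+a_v)$, and for $S\in\mathcal S$,

$$(K\circ S)\phi=\operatorname{diag}(b)\,Sw,\qquad w_v=\frac{a_v}{z+a_v}.\tag6$$

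Keep $\beta_v$ fixed for $v\in C$, and let $\beta_v\to-\infty$ for $v\notin C$. By (5), $p_N$ tends to $z^{N-D}$ times the corresponding polynomial for the nodes of $C$. The $D$ roots of the latter are simple, differ from each $-a_v$ with $v\in C$, and are nonzero because $D\ge2$.

At each scale, the vectors $w$ of the $D$ roots that approach them converge to vectors supported on $C$. These limits form a basis of $\mathbb C^C$, since they are $\operatorname{diag}(b)$ times an eigenbasis of the $D\times D$ problem.

Choose $0\le d_q'\le d_q$ with $\sum_q d'_q=D$. By the exchange lemma, we can successively take $d_q'$ vectors from the $q$-th basis so that together they form a basis of $\mathbb C^C$. Extend the corresponding eigenvalues to a selection. Let $W\in\mathbb C^{N\times D}$ hold the $D$ chosen vectors $w$. By (6), $J(S)=0$ implies $SW=0$.

In the limit, $SW=0$ says that the columns of $S$ indexed by $C$ vanish. The limiting map has rank at least $c_H(C)$ on $A$, because the coordinates in $H$ are independent on $A$. By lower semicontinuity of rank, the same bound holds near the limit. ∎

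**Lemma B.7.** *The space of $S\in A_F$ such that $y^\top Sy=0$ for all $y\in F^N$ with $y^\top[\mathbf 1,X]=0$ has dimension at most $c_H(C)$.*

*Proof.* Fix $j\notin C$, and consider clouds for which the rows $C\cup\{j\}$ of $[\mathbf 1,X]$ are independent. For each edge $uv\in H$ disjoint from $C$, there is a unique vector $y_{uv}(X)$ that annihilates $[\mathbf 1,X]$ and differs from $e_u-e_v$ only on $C\cup\{j\}$. It is rational in $X$ and invariant under similarities. Define on $A$ the map

$$\Psi_X(S)=\big(y_{uv}^\top S\,y_{uv}\big)_{uv\in H,\ u,v\notin C}.$$

Consider the cloud whose rows in $C$ are the standard basis of $\mathbb R^D$ and whose other rows are zero. It satisfies the independence condition. There $y_{uv}=e_u-e_v$, so $\Psi_X(S)=(-2S_{uv})$ has rank $|H|-c_H(C)$.

Some minor of this size is therefore a nonzero rational function of $X$. It cannot vanish identically on $\mathcal O$, since the clouds similar to those of $\mathcal O$ form an open set. Over $F$, the kernel of $\Psi_X$ thus has dimension at most $c_H(C)$, and it contains the space in question. ∎

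**Lemma B.8.** *If $2\le D\le N-2$ and $c_H$ is constant on $D$-element sets, then $H$ is empty or complete.*

*Proof.* All sets of $N-D$ nodes span equally many edges. Let $h$ be the adjacency matrix, and fix $u\ne v$. Then $\sum_{w\in I}(h_{uw}-h_{vw})=0$ for every $I\subset[N]\setminus\{u,v\}$ of size $N-D-1$. This size lies between $1$ and $N-3$. Exchanging one element of $I$ shows that all the differences $h_{uw}-h_{vw}$ are equal, hence zero. Thus $h_{uw}=h_{vw}$ for all distinct $u,v,w$, and $h$ is constant off the diagonal. ∎

## C Proof for Theorem 3.2

Drop the condition $\mu=1$ from $\mathcal M_0$ and $\mathcal M$, so that their dimension becomes $n+1$, and use rigid motions in place of similarities. Lemma B.3 still holds, since a quadratic form that is constant on an open set is zero.

Appendix B then applies with this dimension, except for the exclusion of a complete $H$ in Step 3. There we now have only $\dim T\le n+1$, so we must show that $J$ has rank at least $n+2$ on $\mathcal S$. As in Lemma B.6, one point of $\mathcal Y$ suffices.

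Take $W$ from that lemma, close to the limit, and list the nodes of $C$ first. Its column space is that of $\binom{I}{Y}$ for some $(N-D)\times D$ matrix $Y$. All entries of $W$ are nonzero, so no row of $Y$ vanishes. Since $N-D>D$, some column $y$ of $Y$ has at least two nonzero entries.

Suppose $SW=0$, and let $M$ be the block of $S$ on the complement of $C$. Then

$$S=\begin{pmatrix}Y^\top MY&-Y^\top M\\-MY&M\end{pmatrix}.$$

The zero diagonal of $S$ forces $y^\top My=0$, which is a nontrivial condition on the zero-diagonal symmetric matrix $M$. The kernel therefore has dimension at most $\binom{N-D}2-1$, and the rank is at least $n+2$. ∎

## D Proof for Theorem 3.3

After relabeling and applying a similarity, we may assume $X\in\mathcal M$. The variations $S=\dot\Delta$ then form a real space of dimension $n$. Let $\Pi_t$ be the projection onto the top $d$ eigenvectors of $K_t$, and put $f(t)=(K_t\circ S)\Pi_t$.

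Vanishing of $f$ at one point of $[t_-,t_+]$ imposes at most $Nd$ linear conditions on $S$. Since $kNd\le N(D-1)<n$, we can choose $S$ with $\|S\|_F=1$ such that $f$ vanishes at the $k$ zeros of the Chebyshev polynomial $T_k$ of this interval.

**Analytic continuation.** Put $\delta=gt_-/4$, and note that $g\le1$. Let $s\in[t_-,t_+]$, and let $t\in\mathbb C$ satisfy $|t-s|\le\delta$. Each entry of $K_t-K_s$ has modulus at most

$$\delta\sup_{x\ge0}xe^{-3t_-x/4}\le g/4,$$

so $\|K_t-K_s\|_2\le gN/4$.

Consider the vertical line through the middle of the spectral gap of $K_s$. At height $y$ on this line, the resolvent of $K_s$ has norm at most $((gN/2)^2+y^2)^{-1/2}$. By a Neumann series, the resolvent of $K_t$ exists there and has at most twice this norm. So $\Pi_t$ extends holomorphically, as the Riesz projection for the $d$ eigenvalues of largest real part. The resolvent identity gives

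$$\|\Pi_t-\Pi_s\|_2\le\frac1{2\pi}\int_{\mathbb R}\frac{2\cdot gN/4}{(gN/2)^2+y^2}\,dy=\frac12 .$$

The entries of $K_t$ have modulus at most $1$. Hence $\|f(t)\|_F\le3/2$ within distance $\delta$ of the interval.

**Decay.** The ellipse with foci $t_\pm$ and semi-minor axis $\delta$ lies in this neighborhood, together with its interior. On the ellipse, $|T_k|\ge\sinh(k\eta)$. On the interval, $|T_k|\le1$. As in Bernstein's classical argument, the maximum principle for $f/T_k$ yields

$$\|f(t)\|_F\le\frac{3}{2\sinh(k\eta)},\qquad t\in[t_-,t_+].$$

**Variation of the truncation.** In an orthonormal eigenbasis of $K_t$, the symmetric matrix $\dot G_t$ has entries

$$\dot G_{ij}=\begin{cases}\dot K_{ij},& i,j\le d,\\[2pt] \dfrac{\sigma_i}{\sigma_i-\sigma_j}\,\dot K_{ij},& i\le d<j,\\[6pt] 0,& i,j>d.\end{cases}$$

Since $\sigma_i\le N$, the factor in the middle case is at most $1/g$. Using $\dot K_t=-t\,K_t\circ S$, we conclude that

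$$\|\dot G_t\|_F\le\frac{\sqrt2}{g}\,\|\dot K_t\Pi_t\|_F\le\frac{3t_+}{g\sinh(k\eta)} .\qquad∎$$
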